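# Zeroth-order sampling with non-differentiable forward models: critical regularity, anomalous drift and random roughness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Derivative-free samplers are often recommended for forward models that have no derivative, yet the convergence theory of the Kalman-type multiscale sampler assumes at least two. We determine when this sampler converges to the posterior for a merely Hölder continuous model, in dimension $d\ge2$. For any non-affine loss, convergence holds for all $C^\alpha$ models if and only if $\alpha>1/3$, with a bias $O(\sigma^{3\alpha-1})$ in the probe size $\sigma$. At $\alpha=1/3$ a spurious drift survives refinement, and a uniformly small perturbation of the model can steer the sampler arbitrarily close to any prescribed density. More generally, we find the critical exponent of every smooth two-point difference rule: it is one of $1/3,1/5,1/7,\dots,0$. Finally, the obstruction disappears for random roughness. For a fractional Gaussian model with any positive Hurst index, every rule converges almost surely.

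## 1. Introduction

This paper concerns derivative-free methods for sampling from

$$\mu_\Phi(d\theta)\propto e^{-\Phi(\theta)}\,d\theta,\qquad \Phi=\ell\circ G,\qquad \theta\in\mathbf T^d=\mathbf R^d/\mathbf Z^d .$$

Here $\ell:\mathbf R^K\to\mathbf R$ is a known loss, and the forward model $G:\mathbf T^d\to\mathbf R^K$ can only be evaluated.

One avoids the Jacobian of $G$ either because it is expensive or because it does not exist. The second situation is common. Adaptive solvers are discontinuous at the scale of their tolerance. Long-time averages of chaotic systems need not be Lipschitz in the parameters [1], and finite-time averages carry rapid random fluctuations [11].

The multiscale sampler of Pavliotis, Stuart and Vaes [19], inspired by [16], replaces the Jacobian by a linearization over Gaussian probes of size $\sigma$. Its advantage over the ensemble Kalman sampler [13] is that its error vanishes under refinement. This was proved on finite time intervals for $G\in C^2$ in [19]. Della Noce and Vaes [9] proved it for invariant distributions and ergodic averages, with at least three derivatives. We ask whether it remains true without derivatives. The target is still well defined, but the drift now diverges as $\sigma\to0$, and the chain rule behind the method is unavailable.

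**Comparison with other results from the literature.**

- If one takes differences of $\Phi$ itself, as in [20], the mean drift is the gradient of a smoothed potential, and consistency is immediate. For other rules the mean drift is generally not a gradient. For a related extremum-seeking sampler, [22] describes the case of distributional gradients as open.
- Robustness to periodic fluctuations is derived formally in [11] for the ensemble Kalman sampler, and rigorously in [9] for differences of $\Phi$. Both require the fluctuations to be much finer than the probes. A Hölder model has no such gap between scales.
- The exponent $1/3$ arises as in Onsager's problem for the Euler equations, from a cubic expression in increments. We borrow the ideas of the commutator estimate [8], the local defect [10], and lacunary examples with non-zero flux [7, 12]. Odd-order obstructions are also known for one-dimensional symmetric stochastic integrals [15]. For a Gaussian likelihood, however, our defect is non-local and has no one-dimensional counterpart.
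- For random models we use an induction on scales, modelled on those for diffusions in isotropic random environments [6, 23].

**Our contributions.**

- We prove convergence for $\alpha>1/3$, with a sharp rate. For Lipschitz observables, the $\sigma^2$ bias of [9] already holds for Lipschitz models.
- We prove that the method fails at $\alpha=1/3$, where it can be made to approximate any density.
- We compute the critical exponent of every smooth two-point rule, including clipped differences and exponential weights.
- We prove almost sure convergence for fractional Gaussian models of arbitrarily low regularity.

**Plan of the paper.** Section 2 describes the method and Section 3 states the results. Section 4 contains the proofs for the averaged dynamics, and Section 5 transfers them to the algorithm. Section 6 concludes, and Appendix A collects two PDE estimates.

## 2. The numerical method

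### 2.1 Description of the method

**Assumption 1 (Standing assumption).** The dimension satisfies $d\ge2$. The loss $\ell$ is smooth and is not constant on any open set. The map $G$ is bounded and Borel measurable.

A *difference rule* is a smooth function $\Psi:\mathbf R^K\times\mathbf R^K\to\mathbf R$ whose defect

$$R(z,z')=\Psi(z,z')+\ell(z')-\ell(z)$$

is $O(|z'-z|^2)$, locally uniformly. For $\sigma\in(0,1]$ and probes $\Xi=(\xi^1,\dots,\xi^J)$, set

$$b^J_\sigma(\theta,\Xi)=\frac1{J\sigma}\sum_{j=1}^J\Psi\big(G(\theta),G(\theta+\sigma\xi^j)\big)\,\xi^j .$$

With $\underline t=h\lfloor t/h\rfloor$ and independent Brownian motions $W,W^j$, the sampler is

$$d\theta_t=b^J_\sigma(\theta_{\underline t},\Xi_{\underline t})\,dt+\sqrt2\,dW_t,\qquad d\xi^j_t=-\varepsilon^{-1}\xi^j_t\,dt+\sqrt{2/\varepsilon}\,dW^j_t. \tag{2.1}$$

At multiples of $h$, this is the Euler scheme for $\theta$ with exact updates of the probes. We also allow either $h=0$, meaning $\underline t=t$, or $\varepsilon=0$, meaning independent probes at each step. The initial condition is independent of the noise, and $\Xi_0$ is standard Gaussian.

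Averaging over $\xi\sim\mathcal N(0,\mathrm I_d)$ gives the drift and generator

$$b_\sigma(\theta)=\frac1\sigma\mathbf E\Big[\Psi\big(G(\theta),G(\theta+\sigma\xi)\big)\,\xi\Big],\qquad \mathcal L_\sigma=\Delta+b_\sigma\cdot\nabla .$$

We denote the invariant distribution of $\mathcal L_\sigma$ by $\mu_\sigma$.

The *order* of $\Psi$ is the supremum of the odd integers $n\ge3$ such that $R=O(|z'-z|^{n-1})$ locally uniformly. Let $R_s$ and $R_a$ be the symmetric and antisymmetric parts of $R$. For any such $n$, parity in $y$ gives

$$R_s\big(z-\tfrac y2,z+\tfrac y2\big)=\mathcal Q_z(y)+O(|y|^{n+1}),\qquad R_a\big(z-\tfrac y2,z+\tfrac y2\big)=\mathcal C_z(y)+O(|y|^{n+2}), \tag{2.2}$$

where $\mathcal Q_z$ and $\mathcal C_z$ are homogeneous polynomials of degrees $n-1$ and $n$. If the order equals $n$, then by Assumption 1 the open set

$$\mathcal U=\{z:\mathcal C_z\not\equiv0\}\cup\{z:\mathcal Q_z\not\equiv0,\ \nabla\ell(z)\ne0\}$$

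is non-empty.

**Example 2.1.**

- The *Kalman rule* $\Psi=-\nabla\ell(z)\cdot(z'-z)$ is the method of [9, 19]. It has order 3 unless $\ell$ is affine, with $\mathcal Q_z(y)=\frac12\nabla^2\ell(z)[y,y]$ and $\mathcal C_z(y)=-\frac1{12}\nabla^3\ell(z)[y,y,y]$. For a Gaussian likelihood, $\mathcal U$ is the complement of one point.
- The rule $\Psi=-\phi(\ell(z')-\ell(z))$ has order 3 for $\phi=\tanh$ (clipping) and for $\phi(x)=1-e^{-x}$ (exponential weights). It has infinite order for $\phi(x)=x$.
- Simpson's rule for the integral of $-\nabla\ell$ from $z$ to $z'$ has order 5, unless $\ell$ is a polynomial of degree at most 4.

### 2.2 Summary of previous results

For the Kalman rule with $G\in C^{4+\alpha}$, it is shown in [9] that the invariant distribution of the discrete scheme has bias $O(h+\sigma^2+\varepsilon/\sqrt J)$. The analysis rests on a Taylor expansion of $G$. Without it, a direct comparison of $b_\sigma$ with the gradient of the smoothed potential leaves an error $O(\sigma^{2\alpha-1})$ for $G\in C^\alpha$. This gives nothing when $\alpha\le1/2$.

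### 2.3 Notation

We write

$$\delta_\xi f(\theta)=f(\theta+\sigma\xi)-f(\theta),\qquad \omega_f=\sup_{|x-y|\le\sigma}|f(x)-f(y)|,\qquad\omega=\omega_G,$$

so that $|\delta_\xi f|\le\omega_f(1+|\xi|)$. The total variation norm is the supremum over test functions with $|f|\le1$. For a potential $U$, we let $\mu_U\propto e^{-U}$. For a matrix field, $(\operatorname{div}A)_i=\sum_j\partial_jA_{ij}$. The heat semigroup is $P^0_t=e^{t\Delta}$. Constants implied by $\lesssim$ never depend on $\sigma,\varepsilon,h,J$.

We fix $p=4d$ and $p_*=2p/(p-2)$, so that $H^1$ embeds compactly in $L^{p_*}$. We use the following standard facts.

- Diffusions with bounded measurable drift and additive noise are well posed [24]. The measure $\mu_\sigma$ is unique and has a density in $W^{1,p}$ [3].
- The operator $\mathcal L_\sigma:W^{2,p}\to L^p$ is Fredholm of index zero, and its kernel consists of the constants [14, Theorem 9.6].

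Hence, for bounded $f$, the Poisson equation

$$-\mathcal L_\sigma u=f-\mu_\sigma(f) \tag{2.3}$$

has a solution in $W^{2,p}$, unique up to constants. Since $|\sigma b_\sigma|\lesssim1$, the interior estimate [14, Theorem 9.11], rescaled to balls of radius $\sigma$, gives

$$\sigma\|\nabla u\|_\infty+\sigma^{3/2}[\nabla u]_{C^{1/2}}\lesssim\|u\|_\infty+\|f\|_\infty. \tag{2.4}$$

## 3. Main results

The table summarizes the results for the Kalman rule with a Gaussian likelihood.

| Forward model | Behaviour of $\mu_\sigma$ as $\sigma\to0$ | Result |
|---|---|---|
| $C^\alpha$, $\alpha>1/3$ | converges, with bias $O(\sigma^{3\alpha-1})$ | 3.1, 3.4 |
| $C^{1/3}$ | can stay near any prescribed density | 3.2 |
| generic, $\alpha<1/3$ | has every density as a limit point | 3.3 |
| fractional Gaussian | converges almost surely | 3.5 |

### 3.1 Convergence above the critical exponent

**Theorem 3.1.** *Let $n\ge3$ be an odd integer not exceeding the order of $\Psi$. There is a constant $C$, depending only on $d,\ell,\Psi,n$ and a bound on $\|G\|_\infty$, such that for all $\sigma\in(0,1]$ and all bounded $f$,*

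$$\|\mu_\sigma-\mu_\Phi\|_{\rm TV}\le C\Big(\omega+\frac{\omega^n}\sigma\Big),\qquad |\mu_\sigma(f)-\mu_\Phi(f)|\le C\Big(\omega^2+\frac{\omega^n}\sigma\Big)\|f\|_\infty+C\,\omega\,\omega_f .$$

*In particular, every rule has bias $O(\sigma^{3\alpha-1})$ when $G,f\in C^\alpha$ with $1/3<\alpha\le1$.*

Here $\alpha=1$ means Lipschitz. The theorem does not require continuity. For a Lipschitz model evaluated with a deterministic error of size $\eta$, it gives a total variation error $O(\sigma+\eta+\eta^3/\sigma)$. This can be small even when the finite-difference error $\eta/\sigma$ is large.

### 3.2 Failure at and below the critical exponent

**Theorem 3.2.** *Let $\Psi$ have finite order $n$, and let $G_0$ be smooth with $G_0(\theta)\in\mathcal U$ for almost every $\theta$. For every probability density $\rho$, every $\alpha<1/n$ and every $\eta>0$, there is $G\in C^{1/n}$ such that*

$$\|G-G_0\|_{C^\alpha}\le\eta,\qquad\limsup_{\sigma\to0}\|\mu_\sigma-\rho\|_{\rm TV}\le\eta .$$

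The posterior of $G$ is within $O(\eta)$ of that of $G_0$, while $\rho$ is unrelated to either.

**Corollary 3.3 (Classification).** *Let $n\in\{3,5,\dots,\infty\}$ be the order of $\Psi$, and let $\alpha\in(0,1]$.*

1. *We have $\mu_\sigma\to\mu_\Phi$ for every $G\in C^\alpha$ if and only if $\alpha>1/n$.*
2. *Suppose that $\alpha<1/n$ and that $\mathcal U$ has full measure. For a residual set of $G$ in the closure of the smooth maps in $C^\alpha$, every probability density is a total variation limit point of $\mu_\sigma$ as $\sigma\to0$.*

The next result gives an explicit counterexample and shows that the rate in Theorem 3.1 is sharp.

**Theorem 3.4.** *Take the Kalman rule with $d=2$, $K=1$ and $\ell(z)=z^2/2$. Let $\chi\ge0$ be smooth, non-zero and compactly supported in $(0,1)^2$. With $\lambda=\sqrt{3/2}$ and $\alpha\in[1/3,1)$, set*

$$G(\theta)=z_0+\chi(\theta)\sum_{j\ge0}\lambda^{-j\alpha}\Big(\sin(\lambda^j\theta_1)+\sin(\lambda^j\theta_2)-\sin\big(\lambda^j(\theta_1+\theta_2)\big)\Big),$$

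*where $z_0$ is large enough that $G>0$. There are a smooth $f$ and $c>0$ such that $|\mu_\sigma(f)-\mu_\Phi(f)|\ge c\,\sigma^{3\alpha-1}$ for all small $\sigma$. If $\alpha=1/3$, then $\mu_\sigma$ converges to a measure proportional to $qe^{-\Phi}$, where*

$$\operatorname{div}\big(e^{-\Phi}(\nabla q-qB_*)\big)=0,\qquad B_*=-\tfrac14\chi^3G\,(1,1).$$

This is the stationary equation of the Langevin dynamics with an additional drift $B_*$, which we call the *anomalous drift*.

### 3.3 Random forward models

A fractional Gaussian field with Hurst index $H\in(0,1)$ is a centred stationary Gaussian field on $\mathbf T^d$ whose Fourier coefficients have variances $\max(1,|k|)^{-2H-d}$. Almost surely, it belongs to $C^\alpha$ for $\alpha<H$, and not for $\alpha>H$.

**Theorem 3.5.** *Let $G=G_0+Z$, where $G_0$ is smooth and the components of $Z$ are independent fractional Gaussian fields with Hurst index $H\in(0,1)$. For every difference rule and every $\alpha<H$, almost surely,*

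$$\|\mu_\sigma-\mu_\Phi\|_{\rm TV}=O(\sigma^\alpha)\qquad\text{as }\sigma\to0 .$$

### 3.4 Convergence of time averages

Let $\widehat f_T=T^{-1}\int_0^Tf(\theta_{\underline t})\,dt$. For $T=Nh$, this is the average over the first $N$ iterates.

**Theorem 3.6.** *Assume one of the following:*

- *(i) $\omega^n/\sigma\le\Lambda$, with $n$ as in Theorem 3.1;*
- *(ii) $G$ is a realization of the model in Theorem 3.5, and $\sigma$ is below an almost surely positive threshold.*

*Let $\kappa=\sigma^{-3}(\varepsilon+h)^{1/5}$. There is a constant $C$, independent of $\sigma,\varepsilon,h,J,T$, such that for all $|f|\le1$,*

$$\big|\mathbf E\widehat f_T-\mu_\sigma(f)\big|+\mathbf E\big|\widehat f_T-\mu_\sigma(f)\big|^2\le C\,(T^{-1}+\kappa).$$

*The expectation is over the randomness of the algorithm only.*

Condition (i) holds uniformly in $\sigma$ for $G\in C^{1/n}$. Thus, under a single tuning such as $\varepsilon+h\le\sigma^{16}$ with $T\to\infty$, the algorithm converges above the critical exponent and for random models, and fails for the models of Theorem 3.2. One probe suffices. We have not optimized the exponents in $\kappa$.

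## 4. Proofs of the main results (averaged dynamics)

**Comments on the proof strategy.** The antisymmetric defect contributes $O(\omega^n/\sigma)$ to the drift. The symmetric defect contributes a larger term, but that term is the divergence of a small tensor. Its gradient part only shifts the potential slightly. Its solenoidal part affects the invariant distribution only through a product with the gradient of the potential, which is again $O(\omega^n/\sigma)$. We bound this remainder in Section 4.2, and compute its weak limit in Section 4.3. Random models require a separate argument, given in Section 4.5.

### 4.1 Decomposition of the drift

Let $V=\Phi\star\mathcal N(0,\sigma^2\mathrm I_d)$, so that $\nabla V=\sigma^{-1}\mathbf E[\xi\,\delta_\xi\Phi]$. Then $b_\sigma=-\nabla V+F+D$, where

$$F=\frac1\sigma\mathbf E[r_\xi\,\xi],\qquad r_\xi(\theta)=R_s\big(G(\theta),G(\theta+\sigma\xi)\big),\qquad D=\frac1\sigma\mathbf E\big[R_a\big(G(\theta),G(\theta+\sigma\xi)\big)\xi\big].$$

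By symmetry of $R_s$, we have $r_{-\xi}(\theta)=r_\xi(\theta-\sigma\xi)$. Since $\xi$ and $-\xi$ have the same law, in the sense of distributions,

$$F=\frac1{2\sigma}\mathbf E\big[\big(r_\xi(\theta)-r_\xi(\theta-\sigma\xi)\big)\xi\big]=\operatorname{div}S,\qquad S(\theta)=\frac12\mathbf E\Big[\xi\otimes\xi\int_0^1r_\xi(\theta-t\sigma\xi)\,dt\Big]. \tag{4.1}$$

This is the Irving–Kirkwood representation of a pair force by a stress [17]. By (2.2) and the definition of $V$,

$$|V-\Phi|+\sigma|\nabla V|\lesssim\omega,\qquad|S|+\sigma|F|\lesssim\omega^{n-1},\qquad|D|\lesssim\omega^n/\sigma. \tag{4.2}$$

Define

$$\varphi=\Delta^{-1}\operatorname{div}F,\qquad A_{ij}=\Delta^{-1}(\partial_jF_i-\partial_iF_j),\qquad U=V-\varphi,\qquad B_\sigma=D+A\nabla U .$$

The matrix $A$ is antisymmetric, and $F=\nabla\varphi+\operatorname{div}A$ because $F$ has mean zero. For any triple $(U,A,B)$, write

$$\mathcal E_{U,A,B}(u,v)=\int_{\mathbf T^d}\nabla u\cdot\big((\mathrm I+A)\nabla v-vB\big)\,e^{-U}.$$

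**Lemma 4.1.** *Suppose that $\omega^n/\sigma\le\Lambda$. With constants depending on $\Lambda$,*

$$\|\varphi\|_p\lesssim\omega^2,\qquad\|\varphi\|_\infty+\|A\|_\infty\lesssim\sigma^{5/12},\qquad\|A\nabla\varphi\|_p\lesssim\omega^{2n-2}/\sigma,\qquad\|B_\sigma\|_p\lesssim\omega^n/\sigma .$$

*Moreover, for $u\in W^{2,p}$ and $v\in H^1$,*

$$-\int(\mathcal L_\sigma u)\,v\,e^{-U}=\mathcal E_{U,A,B_\sigma}(u,v). \tag{4.3}$$

*Proof.* The maps $S\mapsto(\varphi,A)$ and $F\mapsto(\nabla\varphi,\nabla A)$ are Calderón–Zygmund operators. For each finite $m>1$, (4.2) therefore gives

$$\|\varphi\|_m+\|A\|_m+\sigma\|\nabla\varphi\|_m+\sigma\|\nabla A\|_m\lesssim_m\omega^{n-1}.$$

The three $L^p$ bounds follow by taking $m=p$ and $m=2p$, since $\omega$ is bounded. Morrey's inequality on balls of radius $\sigma$ gives

$$\|\varphi\|_\infty+\|A\|_\infty\lesssim\sigma^{-d/p}\omega^{n-1}\lesssim\sigma^{2/3-1/4}.$$

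Finally,

$$b_\sigma=-\nabla U+e^U\operatorname{div}(e^{-U}A)+B_\sigma .$$

Integrating by parts and using $A:\nabla^2u=0$, we obtain (4.3). ∎

### 4.2 Invariant distribution

*Proof of Theorem 3.1.* We may assume that $\omega^n/\sigma\le1$. Write $\mu_\sigma\propto q_\sigma e^{-U}$, with $q_\sigma\ge0$ and $\int q_\sigma=1$. By invariance and (4.3), $\mathcal E_{U,A,B_\sigma}(\cdot,q_\sigma)=0$. Lemma A.1(a) then gives

$$\|q_\sigma-1\|_{H^1}\lesssim\omega^n/\sigma. \tag{4.4}$$

Hence $\|\mu_\sigma-\mu_U\|_{\rm TV}\lesssim\omega^n/\sigma$. Since the potentials are bounded, we also have $\|\mu_U-\mu_V\|_{\rm TV}\lesssim\|\varphi\|_1\lesssim\omega^2$ and $\|\mu_V-\mu_\Phi\|_{\rm TV}\lesssim\omega$. This proves the first estimate.

For the second, let $w=(f-\mu_\Phi(f))e^{-\Phi}$, which has integral zero. Expanding the exponential and symmetrizing in $\xi$,

$$\int w\,e^{\Phi-V}=-\mathbf E\int w\,\delta_\xi\Phi+O(\omega^2\|f\|_\infty)=\frac12\mathbf E\int\delta_\xi w\,\delta_\xi\Phi+O(\omega^2\|f\|_\infty).$$

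Since $\omega_w\lesssim\omega_f+\omega\|f\|_\infty$, it follows that

$$|\mu_U(f)-\mu_\Phi(f)|\lesssim\omega^2\|f\|_\infty+\omega\,\omega_f, \tag{4.5}$$

which completes the proof. ∎

At the critical exponent, $B_\sigma$ is bounded but need not vanish.

**Lemma 4.2.** *Let $G\in C^{1/n}$, and suppose that $B_\sigma\rightharpoonup B$ in $L^p$ along a sequence $\sigma\to0$. Along this sequence, $\mu_\sigma$ converges in total variation to the probability measure proportional to $qe^{-\Phi}$, where $q\ge0$ is the unique solution in $H^1$ of $\mathcal E_{\Phi,0,B}(\cdot,q)=0$ with $\int q=1$.*

*Proof.* The bound (4.4) holds whenever $\omega^n/\sigma$ is bounded. A subsequence of $q_\sigma$ thus converges to some $q$, weakly in $H^1$ and strongly in $L^{p_*}$. Then $q_\sigma B_\sigma\rightharpoonup qB$ in $L^2$, while $U\to\Phi$ and $A\to0$ uniformly. We can therefore pass to the limit in the equation. The limit is unique by Lemma A.1(a). ∎

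### 4.3 Computation of the anomalous drift

Let $n$ be the order of $\Psi$, assumed finite. Let $\mathcal K$ be the set of tuples $k=(k_1,\dots,k_n)$ of non-zero vectors of $\mathbf R^d$ with sum zero. For $I\subset\{1,\dots,n\}$, put $k_I=\sum_{i\in I}k_i$, and let $\Pi_x$ be the orthogonal projection onto $x^\perp$. Define $g_k(y)=\sum_i\sin(k_i\cdot y)$ and

$$X_k(t)=\sum_I(-1)^{|I|}k_I\,e^{-t^2|k_I|^2/2},\qquad Y_k(t)=\sum_i\sum_{I\not\ni i}(-1)^{|I|}\,\Pi_{k_i}k_I\,e^{-t^2(|k_i|^2+|k_I|^2)/2}.$$

With $c_n=-(n-1)!\,(-4)^{(1-n)/2}$, set

$$\mathfrak m(t;z,a,k)=c_n\Big(n\,\mathcal C_z(a)X_k(t)+\mathcal Q_z(a)\big(\nabla\ell(z)\cdot a\big)Y_k(t)\Big).$$

For $N\subset\{1,\dots,n\}$, expanding the product gives

$$\mathbf E\Big[\xi\prod_{i\in N}\big(e^{\mathrm itk_i\cdot\xi}-1\big)\Big]=\mathrm it\sum_{I\subset N}(-1)^{|N|-|I|}k_I\,e^{-t^2|k_I|^2/2}. \tag{4.6}$$

By (4.6) and evenness in $t$, both $X_k$ and $Y_k$ are $O(t^{n-1})$ at zero. They have Gaussian decay at infinity.

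For $\lambda>1$, consider the family of vectors $\pm\lambda^jk_i$, indexed by the sign, by $j\in\mathbf Z$ and by $i$. We call $(k,\lambda)$ *admissible* if the only way to choose $n$ members with sum zero, allowing repetitions, is to take $\lambda^jk_1,\dots,\lambda^jk_n$ for one $j$, or their opposites. A *ripple* of exponent $\alpha$ is the periodic extension of

$$a\,\chi(\theta)\sum_{j\ge j_0}\lambda^{-j\alpha}g_k(\lambda^j\theta),$$

where $a\in\mathbf R^K$, $\chi\in C_c^\infty((0,1)^d)$ and $(k,\lambda)$ is admissible.

**Proposition 4.3.** *Let $G$ be the sum of a smooth map and finitely many ripples of exponent $\alpha\in[1/n,1)$ whose cut-offs have disjoint supports. Then $G\in C^\alpha$. With $t_j=\sigma\lambda^j$, as $\sigma\to0$,*

$$\sigma^{1-n\alpha}B_\sigma-\sum_{\rm ripples}\chi^n\sum_{j\in\mathbf Z}t_j^{1-n\alpha}\,\mathfrak m(t_j;G,a,k)\rightharpoonup0\qquad\text{in }L^p .$$

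*Proof.* We write the argument for one ripple, and explain in Step 2 why different ripples do not interact.

**Step 1. Truncation.** We have $|g_k(y+x)-g_k(y)|\lesssim\min(1,|x|)$, and summing geometric series shows that $G\in C^\alpha$. Fix $L>1$ and let

$$w(y)=\sum_{1/L\le t_j\le L}t_j^{-\alpha}g_k(t_jy).$$

The same summation gives $|w(y+x)-w(y)|\lesssim1+|x|$, uniformly in $L$. For small $\sigma$, $\theta\in[0,1)^d$ and $y=\theta/\sigma$, it also gives

$$\frac{G(\theta+\sigma x)-G(\theta)}{\sigma^\alpha}=a\chi(\theta)\big(w(y+x)-w(y)\big)+O\Big(\big(L^{-\min(\alpha,1-\alpha)}+\sigma^{1-\alpha}\big)(1+|x|)\Big).$$

Other periodic copies of the ripple matter only when $|x|\gtrsim1/\sigma$, where the error term absorbs them.

Let $\bar w=w\star\mathcal N(0,\mathrm I_d)$, and define the trigonometric polynomials

$$M_m(y)=\mathbf E\big[\xi\,(w(y+\xi)-w(y))^m\big],\qquad\Sigma(y)=\frac12\mathbf E\Big[\xi\otimes\xi\int_0^1\big(w(y+(1-t)\xi)-w(y-t\xi)\big)^{n-1}dt\Big].$$

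As in (4.1), $\operatorname{div}\Sigma=M_{n-1}$. By (2.2), with $z=G(\theta)$,

$$\begin{aligned}\sigma^{1-n\alpha}D&\approx\mathcal C_z(a)\chi^nM_n(\theta/\sigma),\\ \sigma^{-(n-1)\alpha}S&\approx\mathcal Q_z(a)\chi^{n-1}\Sigma(\theta/\sigma),\\ \sigma^{1-\alpha}\nabla V&\approx(\nabla\ell(z)\cdot a)\,\chi\,\nabla\bar w(\theta/\sigma).\end{aligned}$$

All these quantities are uniformly bounded. The errors tend to zero uniformly when $\sigma\to0$ and then $L\to\infty$. By Lemma 4.1, $\sigma^{1-n\alpha}A\nabla\varphi\to0$ in $L^p$, so only $D+A\nabla V$ contributes to the limit.

**Step 2. Averaging.** Write $A=\mathcal MS$, where $\mathcal M$ is a Fourier multiplier whose symbol is homogeneous of degree zero and smooth away from the origin. It is bounded on $L^2$, so the errors of Step 1 remain negligible. For $c\in L^2((0,1)^d)$,

$$\big\|\mathcal M(c\,e^{\mathrm i\zeta\cdot\theta})-\mathcal M(\zeta)\,c\,e^{\mathrm i\zeta\cdot\theta}\big\|_2\to0\qquad\text{as }|\zeta|\to\infty .$$

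For $c\in C_c^\infty((0,1)^d)$, this follows from Parseval's identity, since the Fourier coefficients decay rapidly away from $\zeta$. The general case follows by density.

For fixed $L$, the non-zero frequencies of our trigonometric polynomials, and of their products, stay bounded away from zero. Hence $\mathcal M$ acts on the oscillating part of $\Sigma(\theta/\sigma)$ as if the prefactor were constant. In particular, it preserves the support of that part up to $o(1)$, so different ripples do not interact. The contribution of the mean of $\Sigma$ stays in a compact subset of $L^2$, and its product with $\nabla\bar w(\theta/\sigma)$ tends weakly to zero.

Let $\langle\cdot\rangle$ denote the mean in $y$, and let $\Pi$ be the multiplier with symbol $\Pi_\zeta$. Then

$$\langle(\mathcal M\Sigma)\nabla\bar w\rangle=-\langle\bar w\operatorname{div}\mathcal M\Sigma\rangle=-\langle\bar w\,\Pi M_{n-1}\rangle .$$

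By the Riemann–Lebesgue lemma, $\sigma^{1-n\alpha}B_\sigma$ is weakly asymptotic, up to the truncation error, to

$$\chi^n\Big(\mathcal C_z(a)\langle M_n\rangle-\mathcal Q_z(a)(\nabla\ell(z)\cdot a)\langle\bar w\,\Pi M_{n-1}\rangle\Big).$$

**Step 3. Evaluation.** Expand the sines in exponentials. By admissibility, the only terms with non-zero mean come from orderings of $t_jk_1,\dots,t_jk_n$, which carry the factor $(2\mathrm i)^{-n}t_j^{-n\alpha}$, and from their complex conjugates. Using (4.6),

$$\langle M_n\rangle=n\,c_n\sum_jt_j^{1-n\alpha}X_k(t_j),\qquad-\langle\bar w\,\Pi M_{n-1}\rangle=c_n\sum_jt_j^{1-n\alpha}Y_k(t_j),$$

where the sums run over $1/L\le t_j\le L$. They converge as $L\to\infty$, uniformly in $\sigma$. Since $\sigma^{1-n\alpha}B_\sigma$ is bounded in $L^p$, the result follows. ∎

Call $k\in\mathcal K$ *generic* if every integer relation among the $k_i$ is a multiple of $\sum_ik_i=0$. Generic tuples are dense in $\mathcal K$.

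**Lemma 4.4.** *(a) If $k$ is generic, then $(k,\lambda)$ is admissible for all but countably many $\lambda>1$.*

*(b) For each $z\in\mathcal U$, the integral $\Gamma(z,a,k)=\int_0^\infty\mathfrak m(t;z,a,k)\,dt/t$ takes every value in $\mathbf R^d$ as $a$ ranges over $\mathbf R^K$ and $k$ over the generic tuples.*

*Proof.* (a) A vanishing sum has the form $\sum_j\lambda^jv_j=0$, where each $v_j$ is an integer combination of the $k_i$. Outside a countable set of $\lambda$, this forces every $v_j$ to vanish. Since $n$ is odd, some scale $j$ carries an odd number of terms. By genericity, all the coefficients of that $v_j$ equal one integer $c$, which is odd by parity. This requires at least $n|c|$ terms. Hence $c=\pm1$, and each $k_i$ occurs exactly once.

(b) We have $\Gamma(z,sa,Ok)=s^nO\,\Gamma(z,a,k)$ for real $s$ and orthogonal $O$, so it suffices to find one non-zero value. By Frullani's formula,

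$$\Gamma=-\tfrac12c_n\big(n\,\mathcal C_z(a)\,\mathcal X(k)+\mathcal Q_z(a)(\nabla\ell(z)\cdot a)\,\mathcal Y(k)\big),$$

where, with $0\log0=0$,

$$\mathcal X(k)=\sum_I(-1)^{|I|}k_I\log|k_I|^2,\qquad\mathcal Y(k)=\sum_i\sum_{I\not\ni i}(-1)^{|I|}\Pi_{k_i}k_I\log\big(|k_i|^2+|k_I|^2\big).$$

As $z\in\mathcal U$, we can choose $a$ so that the two scalar coefficients are not both zero. The functions $\mathcal X$ and $\mathcal Y$ are continuous on $\mathcal K$, so it remains to show that they are linearly independent.

Let $s_2=\dots=s_{n-1}=1$ and $s_n=2-n$. These numbers sum to zero, and no proper non-empty subsum $s_I$ vanishes. For small $x\ne0$, take

$$k_1=x,\qquad k_i=e_1\quad(1<i<n),\qquad k_n=s_ne_1-x .$$

The only singular terms of $\mathcal X$ come from $I=\{1\}$ and its complement, so $\mathcal X+2x\log|x|^2$ is smooth near $x=0$. Thus $\mathcal X$ is not identically zero for $x$ parallel to $e_1$, whereas $\mathcal Y$ vanishes there.

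It remains to prove that $\mathcal Y\not\equiv0$. Its terms with $i\ge2$ are smooth near $x=0$. The term with $i=1$ equals $\zeta(x)\Pi_xe_1$, where

$$\zeta(x)=\sum_{\emptyset\ne I\subsetneq\{2,\dots,n\}}(-1)^{|I|}s_I\log\big(|x|^2+|k_I|^2\big).$$

Pairing $I$ with its complement gives $\zeta(0)=0$, because $n-1$ is even. At first order, each $I$ containing $n$ contributes $-2(-1)^{|I|}x_1$, and these signs $(-1)^{|I|}$ sum to $-1$. Hence $\mathcal Y$ is a smooth function plus $2x_1\Pi_xe_1+O(|x|^2)$.

The map $x\mapsto x_1\Pi_xe_1$ is homogeneous of degree one. It vanishes on the coordinate axes but not at $e_1+e_2$, so it is not linear. No smooth function can cancel it to first order, and therefore $\mathcal Y\not\equiv0$. ∎

### 4.4 Failure of convergence

*Proof of Theorem 3.2.* By approximation, we may take $\rho$ smooth and positive. Let $\psi=\log\rho+\ell\circ G_0$, and fix a small $\eta'>0$. We construct $G$ so that its anomalous drift is close to $\nabla\psi$.

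The set $\Omega=\{\theta\in(0,1)^d:G_0(\theta)\in\mathcal U\}$ is open and has full measure. For $\theta_*\in\Omega$, Lemma 4.4 provides $a$ and a generic $k$ with $\Gamma(G_0(\theta_*),a,k)=\nabla\psi(\theta_*)$. Since $\mathfrak m$ has bounded variation, the Riemann sums $\log\lambda\sum_j\mathfrak m(\sigma\lambda^j)$ converge to $\Gamma$ as $\lambda\downarrow1$, uniformly in $\sigma$. Choose an admissible $\lambda$ close to 1, and replace $a$ by $(\log\lambda)^{1/n}a$. By continuity,

$$\sup_{\sigma>0}\Big|\sum_j\mathfrak m(\sigma\lambda^j;z,a,k)-\nabla\psi(\theta)\Big|\le\eta'$$

for $\theta$ in a ball around $\theta_*$ and $z$ sufficiently close to $G_0(\theta)$.

Finitely many such balls cover a compact subset of $\Omega$ of nearly full measure. Choose cut-offs $0\le\chi\le1$ with disjoint supports in these balls, whose sum equals 1 outside a set of measure $(\eta')^p$. Let $G$ be $G_0$ plus the corresponding ripples of exponent $1/n$.

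Each ripple has $C^\alpha$ norm $O(\lambda^{j_0(\alpha-1/n)})$. For $j_0$ large, $\|G-G_0\|_{C^\alpha}\le\eta'$ and the last display applies with $z=G(\theta)$. By Proposition 4.3, every weak limit point $B$ of $B_\sigma$ then satisfies

$$\|B-\nabla\psi\|_p\le(1+\|\nabla\psi\|_\infty)\,\eta' .$$

Every sequence $\sigma\to0$ has a subsequence to which Lemma 4.2 applies. Write its limit as $q\propto we^\psi$, with $\int w=1$. Then $\mathcal E_{\Phi-\psi,0,B-\nabla\psi}(\cdot,w)=0$. Lemma A.1(a) gives $\|w-1\|_{H^1}\le C\eta'$, where $C$ depends only on $d,\rho,\ell,G_0$. The limiting density is proportional to $w\rho\,e^{\ell\circ G_0-\Phi}$, so it is within $C\eta'$ of $\rho$. Taking $\eta'$ small concludes the proof. ∎

*Proof of Corollary 3.3.* The first statement follows from Theorem 3.1, and from Theorem 3.2 with $G_0$ a constant in $\mathcal U$.

For the second, note that $G\mapsto\mu_\sigma$ is continuous at fixed $\sigma$. Indeed, if primes refer to another model and $u$ solves (2.3), then

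$$\mu'_\sigma(f)-\mu_\sigma(f)=\mu'_\sigma\big((b'_\sigma-b_\sigma)\cdot\nabla u\big).$$

Hence the set of $G$ such that $\|\mu_\sigma-\rho\|_{\rm TV}<1/i$ for some $\sigma<1/i$ is open. By Fubini's theorem, adding almost any constant to a smooth map gives a map that takes values in $\mathcal U$ almost everywhere. Theorem 3.2 therefore shows that this open set is dense. Intersect over $i\ge1$ and over a countable dense set of densities $\rho$. ∎

*Proof of Theorem 3.4.* Here $k_1=(1,0)$, $k_2=(0,1)$ and $k_3=(-1,-1)$. We first check admissibility. Three members of the family with sum zero are either multiples of the three different $k_i$, with equal coefficients, or all parallel.

In the parallel case, $\lambda$ would be a root of a non-zero integer polynomial whose absolute coefficients sum to at most 3. This polynomial would be divisible by $2x^2-3$ in $\mathbf Z[x]$. Its highest and lowest non-zero coefficients would then be multiples of 2 and 3, which is impossible.

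Next, $\mathcal C_z=0$, $\mathcal Q_z(1)=c_3=\frac12$, and direct substitution gives

$$Y_k(t)=-\big(e^{-t^2}-e^{-3t^2/2}\big)(1,1).$$

By Proposition 4.3,

$$\frac{B_\sigma}{c(\sigma)\sigma^{3\alpha-1}}\rightharpoonup B_*,\qquad c(\sigma)=\sum_{j\in\mathbf Z}t_j^{1-3\alpha}\big(e^{-t_j^2}-e^{-t_{j+1}^2}\big).$$

The function $c$ is positive, continuous and periodic in $\log\sigma$. Moreover $\operatorname{div}(e^{-\Phi}B_*)\ne0$, as one sees by testing with a function equal to $\theta_1$ on the support of $\chi$.

If $\alpha=1/3$, the sum telescopes to $c=1$. Lemma 4.2 gives the stated limit, and $q$ is not constant.

If $\alpha>1/3$, then $(q_\sigma-1)/(c(\sigma)\sigma^{3\alpha-1})$ is bounded in $H^1$ by (4.4). Passing to the limit in the equation for $q_\sigma$, it converges weakly to the mean-zero solution $\tilde q\ne0$ of $\operatorname{div}(e^{-\Phi}(\nabla\tilde q-B_*))=0$. Together with (4.5), this gives, for smooth $f$,

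$$\mu_\sigma(f)-\mu_\Phi(f)=c(\sigma)\sigma^{3\alpha-1}\big(\operatorname{Cov}_{\mu_\Phi}(f,\tilde q)+o(1)\big)+O(\sigma^{2\alpha}).$$

Since $2\alpha>3\alpha-1$, any $f$ with non-zero covariance has the required property. ∎

### 4.5 Random forward models

Let $\vartheta$ be a smooth radial function supported in the unit ball, with non-zero integral. Normalize it so that

$$\int_0^\infty s^{2H+d}|\hat\vartheta(sk)|^2\,\frac{ds}s=|k|^{-2H-d}.$$

For an interval $I\subset(0,1]$, let $Z_I$ have independent stationary Gaussian components whose Fourier variances are given by the same integral over $I$. We take these fields additive in $I$, and independent for disjoint intervals.

The covariance of each component is the periodization of $\int_Is^{2H}(\vartheta\star\vartheta)(x/s)\,ds/s$. Hence $Z_I$ has range of dependence at most $2\sup I$, and

$$\|\nabla^iZ_{(s,1]}(\theta)\|_{L^m(\mathbf P)}\lesssim_{i,m}s^{H-i},\qquad i\ge1. \tag{4.7}$$

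The Fourier variances of $Z_{(0,1]}$ are positive, and their ratios to those of $Z$ tend to 1 faster than any power of $|k|$. By the Kakutani and Cameron–Martin theorems [2], $G_0+Z$ and $Z_{(0,1]}$ have equivalent laws. We may therefore assume that $G=Z_{(0,1]}$.

**Lemma 4.5.** *Let $\bar r\le1/16$. Let $\mathfrak v$ be a bounded measurable functional of continuous maps on the ball $\{|x|\le2\bar r\}$, which changes sign when its argument is composed with $x\mapsto-x$. Set $v(\theta)=\mathfrak v(G(\theta+\cdot))$. For $m\ge2$ and $t\le1/4$,*

$$\|P^0_tv(\theta)\|_{L^m(\mathbf P)}\lesssim_m\|\mathfrak v\|_\infty\big(\bar r/\sqrt t\big)^{1-H}.$$

*Proof.* We may assume that $\|\mathfrak v\|_\infty=1$ and $\sqrt t>\bar r$. Let $s_l=2^l\bar r$, and let $l_*$ be the first index with $s_l\ge\sqrt t$. For $0\le l\le l_*$, put $G_l=Z_{(s_l,1]}$ and $v_l=\mathbf E[v\mid G_l]$. Put also $v_{-1}=v$.

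We first bound $v_l(\theta)$. The fine field $Z_{(0,s_l]}$ is invariant in law under reflection about $\theta$. Thus $v_l(\theta)$ would vanish if $G_l$ were constant within distance $2\bar r$ of $\theta$.

Let $\zeta$ be $G_l-G_l(\theta)$ times a standard cut-off, equal to 1 on this ball and supported in the ball of twice the radius. Shifting the fine field by $\zeta$ changes its law, in total variation, by at most the Cameron–Martin norm of $\zeta$. The Fourier variances of the fine field are $\gtrsim(\bar r^{-1}+|k|)^{-2H-d}$, and $2H+d\le2d$. Therefore

$$|v_l(\theta)|\lesssim\bar r^{-H-d/2}\sum_{i\le d}\bar r^{\,i}\|\nabla^i\zeta\|_2 .$$

By (4.7), it follows that $\|v_l(\theta)\|_{L^m(\mathbf P)}\lesssim(\bar r/s_l)^{1-H}$.

Conditionally on $G_l$, the field $v_{l-1}-v_l$ is centred and has range of dependence $O(s_l)$. Partition the torus into cubes of side comparable to $s_l$, and group them into $O(1)$ conditionally independent families. Each cube has mass $O((s_l/\sqrt t)^d)$ under the heat kernel. The Marcinkiewicz–Zygmund and Minkowski inequalities give

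$$\|P^0_t(v_{l-1}-v_l)(\theta)\|_{L^m(\mathbf P)}\lesssim(s_l/\sqrt t)^{d/2}(\bar r/s_l)^{1-H}.$$

Since $d/2>1-H$, the sum over $0\le l\le l_*$ is $O((\bar r/\sqrt t)^{1-H})$. The remaining term $P_t^0v_{l_*}$ satisfies the same bound. ∎

*Proof of Theorem 3.5.* Let $P_t$ and $P^V_t$ be the semigroups on $\mathbf R^d$ with drifts $b_\sigma$ and $-\nabla V$, and let $\|\cdot\|$ be the operator norm on bounded functions. Fix $0<\nu\le H/7$. We work on the event $\|G\|_{C^{H-\nu}}\le M$, with $\sigma$ small depending on $M$. These events exhaust the probability space as $M\to\infty$. We write $O(\sigma^\infty)$ for a quantity smaller than every power of $\sigma$.

By Lemma A.2, there is a deterministic $\gamma\in(0,1]$ such that $\|P^V_t-P^0_t\|\lesssim t^{\gamma/2}$. Set

$$L=\sigma^{-\gamma\nu/4},\qquad r_l=\sigma L^l,\qquad\eta_l=\sigma^{2H-3\nu}\big(\sigma^{-5\iota}L^H\big)^l .$$

Here $l_*$ is the first index with $r_l\ge\sigma^\nu$, which does not depend on $\sigma$, and $\iota=\nu/(5l_*)$. Since $L^{l_*}\le1/\sigma$, we have $\sigma^2\le\eta_l\le\sigma^{H-4\nu}\le\sigma^\nu$ for $l\le l_*$.

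We prove by induction that, outside an event of probability $O(\sigma^\infty)$,

$$\sup_{t\le r_l^2}\|P_t-P^V_t\|\le\eta_l,\qquad l\le l_*. \tag{4.8}$$

For $l=0$, Girsanov's theorem and Pinsker's inequality bound the left-hand side by $C\sigma\|F+D\|_\infty\lesssim\omega^2\lesssim\sigma^{2H-2\nu}$. Now assume (4.8) for some $l<l_*$, and write $r=r_l$, $\eta=\eta_l$ and $\bar r=\sigma^{-\iota}r$.

**Step 1. Localization.** Both semigroups are within $o(1)$ of $P^0_t$ for $t\le r^2$. So there is $C$ such that, at each such time and from each starting point, the displacement exceeds $Cr$ with probability at most $1/4$. By the strong Markov property, the probability of reaching distance $2Cr$ before time $r^2$ is at most $1/3$. By iteration, the probability of reaching distance $\bar r$ is $O(\sigma^\infty)$.

Modify both diffusions started at $\theta$ in two ways. Discard the probes with $|\xi|>\sigma^{-\iota}$ from the expectations defining their drifts, and kill them at distance $\bar r$ from $\theta$. This changes their kernels at time $r^2$ by $O(\sigma^\infty)$. Let $v(\theta)$ be the integral of the displacement against the difference of the modified kernels, reset to zero if its norm exceeds $2\eta\bar r$.

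For every realization of $G$, this defines $v$ through a functional of the type in Lemma 4.5. Under the induction hypothesis, no reset occurs. With $\mathcal D=P_{r^2}-P^V_{r^2}$, Taylor's formula gives

$$\mathcal Dg=v\cdot\nabla g+O\big(\eta\bar r^2\|\nabla^2g\|_\infty\big)+O(\sigma^\infty)\|g\|_{C^1}. \tag{4.9}$$

**Step 2. Cancellation in $v$.** Outside an event of probability $O(\sigma^\infty)$,

$$\|P^0_tv\|_\infty\lesssim\sigma^{-4\iota}\eta\,r\,(r/\sqrt t)^{1-H},\qquad0<t\le L^2r^2. \tag{4.10}$$

For $t\le4r^2$, this follows from $|v|\le2\eta\bar r$. For larger $t$, apply Lemma 4.5 and Markov's inequality to $\|P^0_tv\|_{L^m(\mathbf T^d)}$ at dyadic times, with $m$ arbitrarily large. Then use $\|P^0_{2t}v\|_\infty\lesssim\sigma^{-d/m}\|P^0_tv\|_m$ and monotonicity in $t$. Each of these two operations loses at most a factor $\sigma^{-\iota}$.

Write $v=v'+\operatorname{div}S'$, where $v'=P^0_{L^2r^2}v$ and $S'=-\int_0^{L^2r^2}\nabla P^0_tv\,dt$. By (4.10) and the gradient bound for the heat semigroup,

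$$\|v'\|_\infty\lesssim\sigma^{-4\iota}\eta\,rL^{H-1},\qquad\|S'\|_\infty\lesssim\sigma^{-4\iota}\eta\,r^2L^H .$$

**Step 3. Passage to the next scale.** For an integer $N\le L^2$, telescoping gives

$$P_{Nr^2}-P^V_{Nr^2}=\sum_{i+j=N-1}P_{ir^2}\,\mathcal D\,P^V_{jr^2}.$$

Replacing the outer factors by heat semigroups costs $O(L^4\eta(\eta+r^\gamma))=O(\eta)$ in total. The terms with $i=0$ or $j=0$ are at most $\eta$.

For the other terms, let $|f|\le1$ and $g=P^0_{jr^2}f$. Then $|\nabla g|\lesssim(r\sqrt j)^{-1}$ and $|\nabla^2g|\lesssim(r^2j)^{-1}$. Insert

$$v\cdot\nabla g=v'\cdot\nabla g+\operatorname{div}(S'^{\mathsf T}\nabla g)-S':\nabla^2g$$

into (4.9), and move the divergence onto the heat kernel. This yields

$$\|P^0_{ir^2}\mathcal Dg\|_\infty\lesssim\sigma^{-4\iota}\eta L^H\Big(\frac1{L\sqrt j}+\frac1{\sqrt{ij}}+\frac1j\Big).$$

The bracket sums to $O(\log L)$. A time that is not a multiple of $r^2$ adds at most $\eta$. For small $\sigma$, the total is at most $\sigma^{-5\iota}L^H\eta=\eta_{l+1}$, which closes the induction.

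**Step 4. Conclusion.** Iterating (4.8) with $l=l_*$, we obtain

$$\|P_t-P^V_t\|\lesssim(1+t)\,\sigma^{H-6\nu},\qquad t\ge0. \tag{4.11}$$

By the Borel–Cantelli lemma, this holds almost surely for $\sigma=i^{-1/4}$ and all large $i$. These values have spacing $O(\sigma^5)$, and differentiating the Gaussian density shows that both drifts have $\sigma$-derivative $O(\sigma^{-2})$. By Girsanov's theorem, (4.11) extends to all small $\sigma$.

Let $f$ be periodic with $|f|\le1$, and put $\bar f=f-\mu_V(f)$. By Lemma A.1(b) with $A=B=0$, there is $u_V$ such that

$$u_V-P^V_tu_V=\int_0^tP^V_s\bar f\,ds,\qquad\|u_V\|_\infty\lesssim1. \tag{4.12}$$

Take $t=1$ and integrate against $\mu_\sigma$, which is invariant for $P_s$. By (4.11), $|\mu_\sigma(\bar f)|\lesssim\sigma^{H-6\nu}$. Since $\|\mu_V-\mu_\Phi\|_{\rm TV}\lesssim\sigma^{H-\nu}$ and $\nu$ is arbitrary, the theorem follows. ∎

## 5. Proofs of the main results (multiscale and discrete-time dynamics)

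*Proof of Theorem 3.6.* As in [9, 18], we use the solution $u$ of the Poisson equation (2.3). Girsanov's theorem takes the place of Taylor expansions. Write $\bar f=f-\mu_\sigma(f)$.

**Step 0. Uniform bound on $u$.** In case (i), Lemmas 4.1 and A.1(b) give $\|u\|_\infty\lesssim1$ when $u$ has median zero.

In case (ii), normalize $\mu_V(u)=0$. We have $\|u-P_tu\|_\infty\le2t$. Average over $t\in[0,T_0]$, and apply (4.11) and (4.12) with $u$ as the observable:

$$\|u\|_\infty\le T_0+C\big((1+T_0)\sigma^{H-6\nu}+T_0^{-1}\big)\|u\|_\infty .$$

Taking $T_0$ large and then $\sigma$ small gives $\|u\|_\infty\lesssim1$ again. In both cases, (2.4) controls $\nabla u$.

**Step 1. Decomposition of the error.** Conditionally on the probes, the drift in (2.1) is bounded on bounded time intervals. The Itô–Krylov formula for $W^{2,p}$ functions [5] therefore gives

$$\int_t^T\bar f(\theta_{\underline s})\,ds=u(\theta_t)-u(\theta_T)+\int_t^TY_s\,ds+\sqrt2\int_t^T\nabla u(\theta_s)\cdot dW_s, \tag{5.1}$$

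where

$$Y_s=\big(b^J_\sigma(\theta_{\underline s},\Xi_{\underline s})-b_\sigma(\theta_s)\big)\cdot\nabla u(\theta_s)+f(\theta_{\underline s})-f(\theta_s).$$

Put $N_s=1+J^{-1}\sum_j|\xi^j_{\underline s}|$, whose moments are bounded uniformly. The drift is $O(\sigma^{-1}N_s)$, and $|Y_s|\lesssim\sigma^{-2}N_s$.

**Step 2. Conditional mean of $Y_s$.** We may assume that $\kappa\le1/2$. Set $\tau=(\varepsilon+h)^{4/5}$, so that $\varepsilon+h\le\tau/2$. For $s\ge2\tau$, let $r=\underline{s-\tau}$. Then $s-r\le2\tau$ and $\underline s-r\ge\tau/2$. With $(\mathcal F_t)$ the natural filtration, we claim that

$$\mathbf E\big|\mathbf E[Y_s\mid\mathcal F_r]\big|\lesssim\kappa. \tag{5.2}$$

We make four replacements, and bound their effect on the conditional mean in $L^1$.

- Replace $\nabla u(\theta_s)$ by $\nabla u(\theta_r)$. Since $\|\theta_s-\theta_r\|_{L^2}\lesssim\sigma^{-1}\sqrt\tau$, this costs $O(\sigma^{-3}\tau^{1/4})$ by (2.4).
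- Replace the path after time $r$ by $\theta'_t=\theta_r+\sqrt2(W_t-W_r)$. Given $\mathcal F_r$ and the whole path of $\Xi$, the two laws differ in total variation by $O\big(\sigma^{-1}(\int_r^sN_t^2\,dt)^{1/2}\big)$. This costs $O(\sigma^{-3}\tau^{1/2})$. The path is now conditionally independent of the probes.
- Replace the conditional law of each $\xi^j_{\underline s}$ by $\mathcal N(0,\mathrm I_d)$. The pair $(\xi^j_r,\xi^j_{\underline s})$ has correlation $a\le e^{-\tau/(2\varepsilon)}\le\varepsilon/\tau$. Its $\chi^2$-divergence from the product law is $(1-a^2)^{-d}-1\lesssim a^2$. By the Cauchy–Schwarz inequality, this costs $O(\sigma^{-2}\varepsilon/\tau)$, and it turns $b^J_\sigma$ into $b_\sigma$.
- Replace $\theta'_{\underline s}$ by $\theta'_s$. Their conditional laws are Gaussians at total variation distance $O(h/\tau)$, so this costs $O(\sigma^{-2}h/\tau)$.

The resulting expression vanishes, and each cost is $O(\kappa)$. This proves (5.2).

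**Step 3. Conclusion.** The interval $[t,t+2\tau]$ contributes $O(\sigma^{-2}\tau)=O(1)$ to the integral of $Y_s$. Hence (5.1) and (5.2) give

$$\mathbf E\Big|\mathbf E\Big[\int_t^T\bar f(\theta_{\underline s})\,ds\,\Big|\,\mathcal F_t\Big]\Big|\lesssim1+\kappa T .$$

Taking $t=0$ bounds the bias. The mean square error is

$$\frac2{T^2}\int_0^T\mathbf E\Big[\bar f(\theta_{\underline t})\int_t^T\bar f(\theta_{\underline s})\,ds\Big]dt\lesssim\frac1T+\kappa .\qquad∎$$

## 6. Conclusions and perspectives

Whether a derivative-free sampler can be refined depends on how its rule approximates differences of the loss. For the Kalman rule, the worst-case threshold is Hölder regularity $1/3$. Failure requires the fine scales of the model to favour a direction, and it does not occur for fractional Gaussian roughness. For a Gaussian likelihood, evaluating the residual at $(z+z')/2$ gives a rule of infinite order, which removes the threshold without further evaluations.

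Several questions remain open.

- We work on the torus, with constants that are not explicit in the dimension.
- Our statements about the algorithm, both positive and negative, concern the regime $\kappa\to0$. The sharp conditions on $\varepsilon$ and $h$ are unknown.
- Rules that couple several probes nonlinearly, such as localized ensemble Kalman methods, are not covered by the classification.

## Appendix A. Auxiliary results from PDE theory

The first lemma uses classical techniques. The splitting into level sets in part (b) is due to Bottaro and Marina [4].

**Lemma A.1.** *Let $A$ be bounded and antisymmetric, let $\|U\|_\infty+\|B\|_p\le\Lambda$, and write $\mathcal E=\mathcal E_{U,A,B}$. The following hold with constants depending only on $d$ and $\Lambda$.*

*(a) There is at most one $q\in H^1$ with $\int q=1$ and $\mathcal E(\cdot,q)=0$. If $q\ge0$, then $\|q-1\|_{H^1}\lesssim\|B\|_p$.*

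*(b) If $u$ is Lipschitz with median zero, and $\mathcal E(u,v)=\int fve^{-U}$ for all $v\in H^1$, then $\|u\|_\infty\lesssim\|f\|_\infty$.*

*Proof.* Each test function below has a gradient parallel to that of the solution, so $A$ never contributes. By compactness of the embedding, for every $\eta>0$,

$$\|v\|_{p_*}\le\eta\|\nabla v\|_2+C_\eta\|v\|_1. \tag{A.1}$$

(a) Testing with $q$ gives $\|\nabla q\|_2\lesssim\|B\|_p\|q\|_{p_*}$. The estimate follows from (A.1) and Poincaré's inequality.

Let $w$ be the difference of two solutions, and test with $w_\eta=\min(w^+/\eta,1)$. This gives $\|\nabla w_\eta\|_2\lesssim\|B\|_{L^2(\{0<w<\eta\})}$, which tends to zero with $\eta$. Hence the indicator of $\{w>0\}$ is constant. Since $\int w=0$, we get $w=0$.

(b) Assume that $\|f\|_\infty\le1$. Choose levels $\infty=t_0>t_1>\dots>t_N=0$ such that $B$ has $L^p$ norm at most $c$ on each set $\{t_i<u<t_{i-1},\ \nabla u\ne0\}$. This is possible with $N\le1+(\Lambda/c)^p$, because $\nabla u$ vanishes almost everywhere on level sets.

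The function $u_i=\min((u-t_i)^+,t_{i-1}-t_i)$ vanishes on half of the torus, so $\|u_i\|_{p_*}\lesssim\|\nabla u_i\|_2$. Testing with $u_i$ gives

$$\|\nabla u_i\|_2\le C\Big(1+c\sum_{j\le i}\|\nabla u_j\|_2\Big).$$

With $c=1/(2C)$, induction on $i$ bounds $\|\nabla u^+\|_2$. The same argument applies to $u^-$, so $\|u\|_{H^1}\lesssim1$.

Now test with $|u|^{m-2}u$ for $m\ge2$, and put $w=|u|^{m/2}$. We obtain

$$\|\nabla w\|_2^2\lesssim m(1+\|w\|_2^2)+\|\nabla w\|_2\|w\|_{p_*}.$$

By (A.1), it follows that $\|u\|_{mp_*/2}\le(Cm)^{1/m}\max(1,\|u\|_m)$. Iterating over $m=2(p_*/2)^i$ bounds $\|u\|_\infty$. ∎

**Lemma A.2.** *For $\alpha\in(0,1)$, there is $\gamma=\gamma(d,\alpha)\in(0,1]$ with the following property. If $V$ is smooth and periodic with $\|V\|_{C^\alpha}\le M$, then $\|P^V_t-P^0_t\|\le C_Mt^{\gamma/2}$ on bounded functions on $\mathbf R^d$.*

*Proof.* It suffices to consider small $t=r^2$ and smooth $f$ with $|f|\le1$. Fix $\theta$, and rescale space around $\theta$ by $r$ and time by $r^2$. The two semigroups applied to $f$ become solutions of

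$$a\,\partial_su=\operatorname{div}(a\nabla u),\qquad\partial_su_0=\Delta u_0,\qquad a(y)=e^{V(\theta)-V(\theta+ry)},$$

with the same initial datum, still denoted by $f$. The coefficient $a$ is bounded above and below, and $|a-1|\lesssim r^\alpha(1+|y|)$.

The function $w(s)=\int_0^s(u-u_0)$ satisfies

$$a\,\partial_sw-\operatorname{div}(a\nabla w)=(1-a)(u_0-f)+\operatorname{div}\Big((a-1)\nabla\int_0^su_0\Big).$$

For $s\le2$, both $u_0-f$ and $\nabla\int_0^su_0$ are bounded by constants depending only on $d$. Testing with $we^{-|y|}$ and applying Grönwall's lemma gives $\int w(s)^2e^{-|y|}\lesssim r^{2\alpha}$.

For small $r$, we have $1/2\le a\le2$ on the unit ball. By the Nash–Moser theorem for weighted operators [21], $u-u_0$ is Hölder continuous near $(s,y)=(1,0)$, with exponent and constant depending only on $d$.

Let $\zeta=|u-u_0|(1,0)$. On a space-time neighbourhood of size $c\zeta^C$, the function $u-u_0$ has constant sign and modulus at least $\zeta/2$. Integrating in time and comparing with the bound on $w$ gives $\zeta^{C'}\lesssim r^\alpha$, with $C'=C'(d)$. This proves the lemma. ∎
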